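# A Sharp Waiting-Time Threshold for Asynchronous Bundle Methods with Several Masters

Claude

*Autonomous unpublished manuscript*

An asynchronous proximal bundle method for a sum of convex Lipschitz functions may run several master processes that share all cutting planes but compress their bundles separately. We ask how long a master may wait until every function has been evaluated at one of its own candidates. We answer this for null steps with a fixed weight and disaggregated models. Suppose the wait starting in iteration $k$ lasts at most $w(k)$ iterations, with $w$ non-decreasing. Then convergence to the proximal point is guaranteed if and only if $\sum_k w(k)^{-2}=\infty$. Whenever the sum is finite, there are two functions on a space of fixed dimension, with suitable oracles and a suitable schedule, for which two masters with minimal bundles stay at a non-optimal center forever. Arbitrary finite waiting times are harmless if the oracles can return only finitely many cuts, or if there is one master with boundedly many pending evaluations. Finally, one shared cut removes the need to serve each master. It gives model error $\varepsilon$ within $O(1/\varepsilon)$ rounds of evaluations, for any number of masters.

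## 1 Introduction

Let $f_1,\dots,f_m\colon\mathbb R^n\to\mathbb R$ be convex, let $f_i$ be $L_i$-Lipschitz, and put $L:=\sum_iL_i$. The problem is

$$\min_{x\in\mathbb R^n}\ f(x):=\sum_{i=1}^m f_i(x).\tag{P}$$

An oracle call for $f_i$ at $z$ yields a *cut* $f_i(z)+\langle g,\cdot-z\rangle$ with $g\in\partial f_i(z)$. During a phase of null steps with center $\hat x$ and weight $u>0$, a proximal bundle method uses such cuts to approximate

$$v^*:=\min_x\ f(x)+\tfrac u2\|x-\hat x\|^2$$

and its minimizer $x^*$, the *proximal point*. The center solves (P) exactly when $x^*=\hat x$. To limit the size of the master problem, old cuts are usually replaced by an aggregate cut.

Fischer's asynchronous method [6] allows any number of master processes. Each has its own bundle and proposes its own candidates, and each receives every cut. A master can therefore be kept busy by cuts computed for other masters while the evaluations of its own candidates are delayed. How long may this last?

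Say that a master is *fair* if every function is evaluated at infinitely many of its candidates. Say that it is *$w$-fair* if, for large $k$, such an evaluation is started and received for every function within its iterations $k,\dots,k+w(k)$. Under the bundle rules of Assumption 1 we prove the following.

1. For non-decreasing $w$, $w$-fairness guarantees convergence to $x^*$ if and only if $\sum_kw(k)^{-2}=\infty$ (Theorems 6 and 10). Thus waits of order $\sqrt{k\log k}$ are safe and waits of order $\sqrt k\,\log k$ are not. Two masters and two functions suffice for failure.
2. Fairness alone suffices if there are only finitely many possible cuts (Theorem 7). It also suffices for a single master with boundedly many pending evaluations (Theorem 9).
3. If the masters share one additional cut, none of them needs to be fair. The model error is then at most $\varepsilon$ at the end of all but $136L^2/(u\varepsilon)$ rounds of evaluations (Theorem 14).

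### 1.1 Literature overview

Aggregation is due to Kiwiel [10]. In the synchronous method, the aggregate and the last cut suffice for convergence [8], and $O(L^2/(u\varepsilon))$ null steps reduce the model error to $\varepsilon$ [4, 11]. Incremental methods [5] and asynchronous level methods [9] relax the timing of the evaluations but have one master. Parallel masters appear in [7], where they work on disjoint subspaces, and in decentralized methods such as [16], where each node models its own function.

The closest work is [6]. We refer throughout to its preprint of March 2022. Its analysis of null steps quotes from the synchronous theory that the candidates of each master converge ([6], Theorem 5). Our results show when this remains true for compressed bundles and when it fails; see Remark 12.

Growing delays have been studied for other methods, for example in [15]. The sufficiency of our condition adapts the argument for quasi-cyclic relaxation of Tseng and Bertsekas [14]. A related estimate for block-coordinate Frank–Wolfe methods with bounded gaps is in [3]. Our main contribution is necessity. It uses two known ideas: many small steps can cover a fixed distance at little cost [12], and alternating schemes can spiral towards a circle [2]. Assouad's embedding [1] keeps the dimension fixed. An aggregate that is held fixed over several iterations, as in Section 6, also occurs in the synchronous method of [13].

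### 1.2 Outline of this paper

Section 2 fixes the setting, and Section 3 collects facts about the master problem. Section 4 contains the three convergence theorems. Section 5 constructs the failing run. Section 6 presents the method with a shared cut, and Section 7 lists open questions.

## 2 Asynchronous framework and notation

We study one phase of null steps, so $\hat x$ and $u$ are fixed. There are finitely many processes, of three kinds.

(P1) A **master** repeatedly collects the cuts that have reached it, solves its master problem and reports the solution as a candidate. In an infinite phase it does so infinitely often.

(P2) An **oracle process** evaluates some $f_i$ at the most recent candidate of some master.

(P3) The **supervisor** assigns the evaluations, forwards every cut to all masters and applies the descent test.

Running times and assignments are arbitrary unless stated otherwise. Among several cuts of $f_i$, the *newest* is the one whose evaluation started last.

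### 2.1 Notation

A superscript $k$ counts the iterations of the master under discussion. It has finite, non-empty bundles $\mathcal B_i^k$ of affine minorants of $f_i$, and the model $\hat f^k:=\sum_i\max\mathcal B_i^k$. Its candidate $x^k$ minimizes $\hat f^k+\frac u2\|\cdot-\hat x\|^2$, with optimal value $v^k$.

The optimality conditions provide *aggregates* $a_i^k$. Each is a convex combination of the elements of $\mathcal B_i^k$ that are maximal at $x^k$, and their sum $a^k$ has gradient $u(\hat x-x^k)$. The *model errors* are

$$e_i^k:=f_i(x^k)-a_i^k(x^k)\ge0,\qquad e^k:=\textstyle\sum_ie_i^k.$$

The initial bundles are arbitrary, and their elements count as cuts.

**Assumption 1.** *For $k\ge1$ the bundle $\mathcal B_i^k$ contains $a_i^{k-1}$, all cuts of $f_i$ collected in iteration $k$, and the newest cut of $f_i$ collected so far, if any. All its other elements are cuts retained from $\mathcal B_i^{k-1}$.*

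The bundles are *minimal* if there are no other elements.

**Definition 2.** The function $f_i$ *serves* the master in $[s,t]$ if its cut at some $x^k$ with $k\ge s$ is collected by iteration $t$. The master is *fair* if for every $s$ there is a $t$ such that all functions serve it in $[s,t]$. For $w\colon\mathbb N_0\to\{1,2,\dots\}$, it is *$w$-fair* if $t=s+w(s)$ works for all sufficiently large $s$.

### 2.2 The descent test

We recall the test of [6]. Let $\bar x$ be a candidate with model $\hat f$. Its predicted decrease is $\Delta:=\bar f-\hat f(\bar x)$, where $\hat f(\hat x)\le\bar f\le f(\hat x)$. The subgradient inequality gives

$$\Delta\ge u\|\bar x-\hat x\|^2.\tag{1}$$

Let $z_i$ be the point of the newest cut of $f_i$. The supervisor has a guess $\tilde f$ with $|\tilde f-f(\bar x)|\le\sum_i\gamma_iL_i\|\bar x-z_i\|$. It accepts $\bar x$ as the new center if

$$\|\bar x-z_i\|<\min\{\delta_i\Delta,\bar R\}\ \text{ for all }i,\qquad \tilde f-\hat f(\bar x)\le(1-\varrho)\Delta.\tag{D}$$

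Here $\varrho\in(0,1)$ and $\gamma_i,\delta_i,\bar R>0$ are constant during the phase.

We call a test *$\kappa$-safe* if acceptance implies $f(\hat x)-f(\bar x)\ge\kappa\Delta$. The classic test is $\varrho$-safe. For known Lipschitz constants, the radii chosen in [6] satisfy $\sum_i\gamma_iL_i\delta_i<\varrho$, so (D) is then $\kappa$-safe for some $\kappa>0$.

## 3 The master problem

The following standard facts do not depend on the schedule.

**Observation 3.** *For all $k$, all $x\in\mathbb R^n$ and all $c\in\mathcal B_i^k$,*

$$a^k(x)+\tfrac u2\|x-\hat x\|^2=v^k+\tfrac u2\|x-x^k\|^2,\tag{2}$$

$$v^{k+1}-v^k=\tfrac u2\|x^{k+1}-x^k\|^2+\textstyle\sum_i(a_i^{k+1}-a_i^k)(x^{k+1}),\tag{3}$$

$$\tfrac u2\|x^k-x^*\|^2\le v^*-v^k\le e^k,\tag{4}$$

$$e_i^k\le f_i(x)-c(x)+2L_i\|x^k-x\|.\tag{5}$$

*Every term on the right of (3) is non-negative.*

*Proof.* The two quadratics in (2) have the same Hessian, minimizer and minimum. Evaluating (2) at $x^{k+1}$ for $k$ and $k+1$ gives (3), and the signs follow from $a_i^k\in\mathcal B_i^{k+1}$. For (4), evaluate (2) at $x^*$, and note that $v^*\le f(x^k)+\frac u2\|x^k-\hat x\|^2$. Finally, $e_i^k\le(f_i-c)(x^k)$, and $f_i-c$ is $2L_i$-Lipschitz. □

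Hence $v^k$ increases to a limit $v^\infty\le v^*$, and all terms in (3) tend to zero. If $v^\infty=v^*$, we say that the master *converges*. By (4) this implies $x^k\to x^*$.

**Corollary 4.** *If all masters are fair and converge, and (D) never holds, then $\hat x$ solves (P).*

*Proof.* All candidates and all points $z_i$ tend to $x^*$, and both $\hat f(\bar x)$ and $\tilde f$ tend to $f(x^*)$. If $x^*\ne\hat x$, then $\Delta$ is eventually bounded away from zero by (1), so (D) eventually holds. □

Without fairness, two masters can block each other.

**Example 5.** Let $u=1$, $\hat x=0\in\mathbb R$, $f_1(x)=\max\{0,x-1\}$ and $f_2(x)=\max\{0,-x-1\}$. The first master starts with the bundles $\{0\},\{-x-1\}$ and proposes $1$. The second starts with $\{x-1\},\{0\}$ and proposes $-1$. Suppose $f_1$ is always evaluated at $1$ and returns $x-1$, while $f_2$ is always evaluated at $-1$ and returns $-x-1$. Then neither candidate ever changes, although $x^*=0$.

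## 4 Convergence analysis

Throughout this section the phase is infinite and Assumption 1 holds.

### 4.1 Slowly growing waiting times

**Theorem 6.** *Let $w$ be non-decreasing with $\sum_kw(k)^{-2}=\infty$. Then every $w$-fair master converges.*

*Proof.* Suppose all functions serve the master in $[s,t]$. If the cut of $f_i$ at $x^k$ is collected in iteration $l$, then (5) gives $e_i^l\le2L_i\|x^l-x^k\|$. Applied to the aggregate, (5) also gives $e_i^{j+1}\le e_i^j+2L_i\|x^{j+1}-x^j\|$. With (3), (4) and the Cauchy–Schwarz inequality we obtain

$$v^*-v^\infty\le e^t\le2L\sum_{j=s}^{t-1}\|x^{j+1}-x^j\|\le2L\sqrt{2(t-s)(v^t-v^s)/u}.$$

Choose $k_0$ large and put $k_{\nu+1}:=k_\nu+w(k_\nu)$. Summing over these intervals and using the monotonicity of $w$,

$$\frac{8L^2}{u}(v^\infty-v^{k_0})\ge(v^*-v^\infty)^2\sum_\nu\frac1{w(k_\nu)}\ge(v^*-v^\infty)^2\sum_{k\ge k_0}\frac1{w(k)^2}.$$

This forces $v^\infty=v^*$. □

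### 4.2 Finitely many cuts

The next case covers Lagrangian relaxations whose subproblems have finite feasible sets.

**Theorem 7.** *If each oracle can return only finitely many different cuts, then every fair master converges.*

*Proof.* Let $C_i$ be the finite set of cuts of $f_i$, including the initial ones. The sequence

$$Z^k:=\big(x^k,a_1^k(x^k),\dots,a_m^k(x^k)\big)$$

is bounded, and $Z^{k+1}-Z^k\to0$ by (3). Let $Z=(z,b_1,\dots,b_m)$ be a cluster point. Then $v^\infty=\sum_ib_i+\frac u2\|z-\hat x\|^2$.

Put $J_i:=\{c\in C_i:c(z)=b_i\}$. Since $C_i$ is finite, there is a ball $U$ around $Z$ such that, whenever $Z^l\in U$, every $c\in C_i$ with $c(x^l)=a_i^l(x^l)$ lies in $J_i$.

Let $l\ge k$ and suppose $Z^{k+1},\dots,Z^l\in U$. Then $a_i^l\in\operatorname{conv}(\{a_i^k\}\cup J_i)$, so

$$|a_i^l(z)-b_i|\le|a_i^k(z)-b_i|,\qquad \tfrac u2\|z-x^l\|^2\le v^\infty-v^k+\textstyle\sum_i|a_i^k(z)-b_i|,$$

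where the second inequality uses (2). Therefore $\|Z^l-Z\|\le\eta_k$, where $\eta_k$ does not depend on $l$ and tends to zero along a subsequence with $Z^k\to Z$.

For large $k$ in this subsequence, $\eta_k+\sup_{l\ge k}\|Z^{l+1}-Z^l\|$ is smaller than the radius of $U$. By induction, $\|Z^l-Z\|\le\eta_k$ for all $l\ge k$. Thus $Z^k\to Z$.

In particular, each sequence $(e_i^k)_k$ has a limit. By fairness and (5) this limit is zero, and (4) completes the proof. □

### 4.3 A single master

With one master, every cut comes from one of its own candidates. Outdated cuts can still arrive, but only a few at a time.

**Assumption 8.** *There is a $P$ such that, for every $s$, at most $P$ cuts computed at candidates $x^k$ with $k<s$ are collected after iteration $s$.*

This holds, with $P$ twice the number of oracle processes, if messages take no time and no process evaluates the same reported candidate twice.

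**Theorem 9.** *Suppose there is one master, Assumption 8 holds, and every $f_i$ delivers infinitely many cuts. Then the master is fair and converges.*

*Proof.* Fairness is immediate from Assumption 8.

Suppose only functions in a set $S$ deliver cuts in iterations $k+1,\dots,l$. For $i\notin S$ we have $a_i^l\in\operatorname{conv}\mathcal B_i^k$, hence $a_i^l(x^k)\le a_i^k(x^k)$. For $i\in S$ we have $a_i^l(x^k)\le a_i^k(x^k)+e_i^k$. Using (2) for $l$ at $x^k$, and $v^l\ge v^k$, we get

$$\tfrac u2\|x^l-x^k\|^2\le\textstyle\sum_{i\in S}e_i^k.\tag{6}$$

Let $D_j(s_0)$ be the supremum of $\operatorname{diam}\{x^s,\dots,x^t\}$ over all $t\ge s\ge s_0$ such that at most $j$ functions deliver in iterations $s+1,\dots,t$. We show by induction that $D_j(s_0)\to0$ as $s_0\to\infty$. By (6), $D_0=0$.

Consider such an interval with $t>s$ whose delivering functions lie in a set $S$ of size $j+1$. Let $k\le t$ be the first index such that all functions in $S$ serve the master in $[s,k]$. If there is none, let $k=t$.

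Some $i\in S$ does not serve the master in $[s,k-1]$. By Assumption 8 it delivers in at most $P$ of the iterations $s+1,\dots,k-1$. Splitting the interval at these iterations and at $k$ gives

$$\operatorname{diam}\{x^s,\dots,x^k\}\le d:=(P+1)\Big(D_j(s_0)+\sup_{l\ge s_0}\|x^{l+1}-x^l\|\Big).$$

If $k<t$, then for each $i\in S$ the newest cut in $\mathcal B_i^k$ was computed at one of $x^s,\dots,x^k$. So $e_i^k\le2L_id$ by (5). By (6), the points $x^k,\dots,x^t$ lie within $2\sqrt{Ld/u}$ of $x^k$. Hence $D_{j+1}(s_0)\le d+4\sqrt{Ld/u}\to0$.

The case $j=m$ says that $(x^k)$ is a Cauchy sequence. The points of the newest cuts have the same limit, so $e^k\to0$ by (5). Now apply (4). □

## 5 Failure with two masters

We now show that the condition of Theorem 6 is necessary.

**Theorem 10.** *There is a dimension $n$ with the following property. Let $w$ be non-decreasing with $\sum_kw(k)^{-2}<\infty$, and let $\kappa>0$. Then there are convex Lipschitz functions $f_1,f_2$ on $\mathbb R^n$, deterministic oracles, and an infinite run with $u=1$, two masters and four oracle processes, such that:*

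1. *both masters start from the oracle cuts at $\hat x$, use minimal bundles and are $w$-fair;*
2. *neither sequence of candidates has a limit;*
3. *$f$ attains its minimum and $f(\hat x)-\min f=20$;*
4. *every candidate has $\Delta\ge1/3$ and is rejected by every $\kappa$-safe test.*

The run is a moving version of Example 5. The cuts computed for each master push the other one along a small circle. A slow process evaluates the function that a master models badly. When its cut arrives, the master has moved on and the cut is inactive.

### 5.1 The path

We use the following case of Assouad's theorem [1], after rescaling. There are constants $N$ and $C$ and a map $\Gamma\colon[0,1]\to\mathbb R^N$ with

$$8|a-b|\le\|\Gamma(a)-\Gamma(b)\|^2\le C|a-b|.\tag{7}$$

From now on, $\equiv$ denotes congruence modulo 2.

**Lemma 11.** *For $w$ as in Theorem 10 there are steps $\frac1{100}\ge d_0\ge d_1\ge\dots>0$ with partial sums $\theta_j:=\sum_{l<j}d_l$, distinct vectors $p_0,p_1,\ldots\in\mathbb R^{N+3}$, and $\mu>0$ such that:*

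(S1) *$d_j\to0$, and $\theta_{j+2w(k)}-\theta_j\ge d_0$ whenever $j\le2k$.*

(S2) *$\frac12\le\langle p_j,p_k\rangle\le1$ for all $j,k$, and neither $(p_{2j})$ nor $(p_{2j+1})$ has a limit.*

(S3) *If $k\equiv j$ and $k\ne j$, then $\langle p_{j+1},p_k-p_j\rangle<0$. This number is at most $-\mu$ if also $\theta_k-\theta_{j+1}\in[d_0/4,1]$.*

(S4) *$\langle p_{j-1},p_{j+1}+p_{j-2}\rangle>\langle p_{j+1},p_{j+1}+p_j\rangle$ for $j\ge2$.*

*Proof.* **Steps.** For a small $d_0>0$ define

$$d_j:=\max\{d_0/w(\lfloor j/2\rfloor),\ d_{j-1}-d_{j-1}^2\}\qquad(j\ge1).$$

The steps are non-increasing. If the second term is the maximum, then $d_j^2\le d_{j-1}-d_j$. Hence $\sum_jd_j^2\le d_0^2+d_0+2d_0^2\sum_kw(k)^{-2}$, and $d_j\to0$. Moreover,

$$d_l\ge d_k\prod_{k\le j<l}(1-d_j)\ge d_k\big(1-(\theta_l-\theta_k)\big)\qquad(k\le l).\tag{8}$$

If the difference in (S1) were less than $d_0$, then (8) would make it at least $2w(k)d_j(1-d_0)\ge2d_0(1-d_0)>d_0$. This proves (S1), and also $\theta_j\to\infty$.

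**Separating the turns.** Let $W$ be the continuous function with $W(0)=0$ and slope $\frac32d_j$ on $[\theta_j,\theta_{j+1}]$. Write $W_j:=W(\theta_j)=\frac32\sum_{l<j}d_l^2$. Put $\sigma:=1/(44C)$, and take $d_0$ so small that $W\le1$ and $\frac32Cd_0/\sigma\le\frac1{10}$. Define

$$z(\theta):=\frac1\sigma\int_\theta^{\theta+\sigma}\Gamma(W(t))\,dt,\qquad\xi_j:=(\cos\theta_j,\sin\theta_j,z(\theta_j)).$$

The $\xi_j$ are bounded. By (7), $\|z'\|^2\le\frac1{10}$.

Suppose $\theta_j-\theta_k\ge\frac1{20}$. By (8), $W_j-W_k\ge\frac{0.95}{20}\cdot\frac32d_k$. So for $l\in\{j,k\}$,

$$\|z(\theta_l)-\Gamma(W_l)\|^2\le C\sigma\cdot\tfrac32d_k\le\tfrac12(W_j-W_k).$$

The lower bound in (7) and the triangle inequality now give

$$\|\xi_j-\xi_k\|^2\ge2(W_j-W_k)\qquad\text{if }\theta_j-\theta_k\ge\tfrac1{20}.\tag{9}$$

**The vectors.** For a small $r>0$ let

$$p_j:=e^{-r^2W_j}\Big(r\xi_j,\ \sqrt{1-r^2\|\xi_j\|^2}\Big).$$

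Their norms are strictly decreasing. Define $D(j,k)$ by

$$\langle p_j,p_k\rangle=\exp\big(-r^2(W_j+W_k+D(j,k))\big).$$

Unit vectors at distance $t$ have inner product $1-t^2/2$. Hence $D(j,k)$ equals $\frac12\|\xi_j-\xi_k\|^2$ times a factor in $[1,1+O(r^2)]$, uniformly in $j$ and $k$. For small $r$ we therefore have

$$1-\cos(\theta_j-\theta_k)\le\tfrac12\|\xi_j-\xi_k\|^2\le D(j,k)\le0.6\,(\theta_j-\theta_k)^2,\tag{10}$$

and the bounds in (S2) hold. The rest of (S2) follows from $\theta_j\to\infty$ and $d_j\to0$.

**Proof of (S3).** We have $\langle p_{j+1},p_k\rangle=e^{-r^2Q}\langle p_{j+1},p_j\rangle$ with

$$Q:=W_k-W_j+D(j+1,k)-D(j+1,j).$$

If $k>j$, then $Q\ge0.9d_j^2+D(j+1,k)>0$. In the stated range of angles, $Q\ge1-\cos(d_0/4)$, which yields $\mu$.

Now let $k\le j-2$, and put $h:=j+1-k\ge3$ and $\psi:=\theta_{j+1}-\theta_k$. If $\psi\ge\frac1{20}$, then (9) gives $D(j+1,k)\ge W_{j+1}-W_k$, so $Q\ge0.9d_j^2$. Otherwise (8) gives $\psi\ge0.95\,hd_k$, so $D(j+1,k)\ge0.49\psi^2\ge0.44h^2d_k^2$. Thus

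$$Q\ge(0.44h^2-1.5h+0.9)\,d_k^2>0.$$

**Proof of (S4).** By (10), $D(j-1,j+1)\le1.2(d_{j-1}^2+d_j^2)<W_{j+1}-W_{j-1}$. Hence $\langle p_{j-1},p_{j+1}\rangle>\langle p_{j+1},p_{j+1}\rangle$. Likewise $W_{j-2}+D(j-1,j-2)<W_{j-1}$, which gives $\langle p_{j-1},p_{j-2}\rangle>\langle p_{j+1},p_j\rangle$. □

### 5.2 The functions

Put $y_j:=(-1)^jp_j$ and $\ell_j(y):=\langle y_{j+1},y_j-y\rangle$. Then $\ell_j(y_j)=0$ and $\ell_j(0)<0$. Lemma 11 gives

$$\begin{aligned}
&\ell_j(y_k)=\langle p_{j+1},p_k-p_j\rangle<0&&(k\equiv j,\ k\ne j),\\
&\ell_j(y_k)=-\langle p_{j+1},p_k+p_j\rangle\in[-2,-1]&&(k\not\equiv j),\\
&\ell_{j-2}(y_{j+1})<\ell_j(y_{j+1})&&(j\ge2).
\end{aligned}\tag{11}$$

The variables are $x=(y,\alpha,\beta)\in\mathbb R^{N+3}\times\mathbb R\times\mathbb R$, so $n=N+5$. The center is $\hat x=0$. Choose $\varepsilon\in(0,1]$ with $3\varepsilon^2<\kappa$, and put $M:=10/\varepsilon$ and $\lambda:=3/\mu$. A large constant $\Lambda$ is chosen last. Define

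$$\begin{aligned}
I(x)&:=-\tfrac12\big(\langle y_0,y\rangle+M\beta\big),\\
\varphi_i(y,\alpha)&:=\sup\big(\{0,\Lambda\alpha\}\cup\{\ell_j(y)-\Lambda\alpha:j\equiv i\}\cup\{\lambda\ell_j(y):j\not\equiv i\}\big),\\
f_i(x)&:=\max\big\{I(x),\ \varphi_i(y,\alpha)-\tfrac\varepsilon2\min\{\beta,2M\}\big\}.
\end{aligned}$$

Both $f_i$ are convex and Lipschitz. We have $f(0)=0$, and $\min f=-20$ is attained at $(0,0,2M)$. We use the affine functions

$$F:=\Lambda\alpha-\tfrac\varepsilon2\beta,\qquad G_j:=\ell_j(y)-\Lambda\alpha-\tfrac\varepsilon2\beta,\qquad H_j:=\lambda\ell_j(y)-\tfrac\varepsilon2\beta$$

and the distinct points $X_0:=(y_0,0,M)$ and $X_j:=(y_j,0,\varepsilon)$ for $j\ge1$.

At the center both oracles return $I$. At $X_j$ the oracle of $f_i$ returns

- $G_j$ if $i\equiv j$,
- $F$ if $i\not\equiv j$ and $j\le1$,
- $H_j$ if $i\not\equiv j$ and $j\ge2$.

These are exact cuts, because $\varphi_i(y_j,0)=0$ by (11) and $I$ is inactive at every $X_j$. When comparing cuts at $X_k$, $k\ge1$, we add $\varepsilon^2/2$ to all values. They then read

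$$F=0,\qquad G_j=\ell_j(y_k),\qquad H_j=\lambda\ell_j(y_k),\qquad I\le-4.\tag{12}$$

### 5.3 The run

*Proof of Theorem 10.* For $j\ge1$, call $f_i$ the *near* function of index $j$ if $i\equiv j$, and the *far* function otherwise. A master is in *state $j$* if its candidate is $X_j$, its near aggregate is $F$ and its far aggregate is $G_{j-1}$.

The gradient of $F+G_{j-1}$ is $-X_j$. Hence a master enters state $j$ whenever $F$ and $G_{j-1}$ are the unique maximal elements at $X_j$ of its near and far bundle, respectively. Master 1 will visit the odd states and master 2 the even ones.

**The start.** Both masters first compute $X_0$. Two regular oracle processes, one per function, evaluate both functions at $X_0$ and $X_1$. After that they evaluate only the near function at each $X_j$. The cuts arrive in the order

$$F\ (\text{for }f_1),\quad G_0,\quad F\ (\text{for }f_2),\quad G_1,\quad G_2,\quad G_3,\ \dots$$

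The masters collect the first cuts as follows. The rows are in chronological order.

| Master | Iteration | New cuts of $f_1$ | New cuts of $f_2$ | Result |
|---|---|---|---|---|
| 2 | 1 | $F$ | none | candidate $X_0'$ |
| 1 | 1 | $F$ | $G_0$ | state 1 |
| 1 | 2 | none | $F$ | candidate $X_1'$ |
| 2 | 2 | $G_1$ | $G_0,F$ | state 2 |
| 1 | 3 | $G_1$ | $G_2$ | state 3 |

In the first row the aggregates are $(1-\eta)I+\eta F$ and $I$ for some $\eta\in[0,1]$, so $X_0'$ has $\alpha=-\eta\Lambda$. If $\eta>0$, then

$$-\eta\Lambda^2\ge F(X_0')\ge I(X_0')\ge-(1+M^2)/2.$$

The second row follows from (11) and (12).

In the third row the aggregates are $F$ and $(1-\eta')G_0+\eta'F$, so $X_1'=((1-\eta')y_1,-2\eta'\Lambda,\varepsilon)$. If $\eta'>0$, then $F\ge G_0$ at $X_1'$, which gives $4\eta'\Lambda^2\le2$.

Thus $\eta,\eta'=O(\Lambda^{-2})$, and $X_0'\to X_0$ and $X_1'\to X_1$ as $\Lambda\to\infty$. In the last two rows the bundles of $f_1$ and $f_2$ are, respectively,

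$$\{(1-\eta)I+\eta F,\ G_1\},\ \{I,G_0,F\}\qquad\text{and}\qquad\{F,G_1\},\ \{(1-\eta')G_0+\eta'F,\ G_2\}.$$

By (11) and (12), they lead to states 2 and 3 when $\Lambda$ is large.

**The slow processes.** Each master has one further oracle process, which evaluates its far function. The two first calls start at $X_2$ and $X_3$. For a call started at $X_l$, let $j$ be the first index with $j\equiv l$ and $\theta_j-\theta_{l+1}\ge d_0/4$. The result $H_l$ arrives immediately before $G_{j-1}$, and the next call starts at $X_j$. By the minimality of $j$ and (S3),

$$\theta_j-\theta_l\le d_0/4+3d_l,\qquad\lambda\ell_l(y_j)\le-3.\tag{13}$$

**The induction.** Let $j\ge4$. The master in state $j-2$ collects its next cuts when $G_{j-1}$ has arrived.

Its near bundle consists of $F$, $G_{j-2}$ and possibly one $H_l$ with $l\not\equiv j$. By (11), $F$ is the unique maximal element at $X_j$.

Its far bundle consists of $G_{j-3}$, $G_{j-1}$ and possibly one $H_l$ satisfying (13). By (11), $G_{j-1}$ is the unique maximal element at $X_j$.

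So the master enters state $j$, and the run continues forever. By (S2), neither sequence of candidates has a limit.

**Fairness.** For $k\ge3$, the $k$-th candidate of either master is some $X_j$ with $j\le2k$, and each iteration raises $j$ by two. The near function serves the master in every interval $[k,k+1]$. By (S1), the angle grows by at least $d_0$ during $[k,k+w(k)]$. By (13), every sufficiently late slow call spans an angle of at most $d_0/2$. Since these calls follow each other without gaps, the interval contains a complete one for large $k$.

**No descent step.** For every $j$ we have $f(x)\ge F(x)+G_j(x)=\ell_j(y)-\varepsilon\beta$. This bounds $f(0)-f(X_j)$ by $\varepsilon^2$ for $j\ge1$, and by $10$ for $j=0$. Both bounds are at most $2\varepsilon^2\|X_j\|^2$, and $\|X_j\|^2\ge\frac12$.

The affine lower bounds do not depend on $\Lambda$. So for large $\Lambda$, all candidates $\bar x$, including $X_0'$ and $X_1'$, satisfy $\|\bar x\|^2\ge\frac13$ and $f(0)-f(\bar x)\le3\varepsilon^2\|\bar x\|^2$. By (1), $\Delta\ge\frac13$ and $f(0)-f(\bar x)<\kappa\Delta$. □

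**Remark 12.** In this run every oracle responds infinitely often, and every model contains the last cut of each function. These are Assumptions 1 and 4 of [6]. For compressed bundles they therefore imply neither the convergence of the candidates nor the optimality of a final center ([6], Theorems 5 and 7), even if fairness is added.

The example has three restrictions. It needs cuts to be deleted. We choose which candidate an idle process receives, whereas the pseudocode of [6] gives it the next one to arrive (the proofs there do not use this rule). Finally, part 4 of Theorem 10 covers (D) with known Lipschitz constants, but need not cover estimated ones.

## 6 The algorithm with a shared cut

In the failing run, neither master learns the other's aggregate, and each forgets its own earlier aggregates. One extra cut supplies both kinds of information.

Let $z$ be the solution and $\omega$ the optimal value of any master problem with a convex model below $f$. As in (2), the affine function

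$$A_{z,\omega}(x):=\omega+\tfrac u2\|x-z\|^2-\tfrac u2\|x-\hat x\|^2$$

is a minorant of $f$. The supervisor selects such a function as the *anchor* and keeps it fixed for one round. This adds one linear constraint to each master problem. The following assumption replaces Assumption 1. It allows aggregated and partially disaggregated models.

**Assumption 13.** *Every model is convex, $L$-Lipschitz and at most $f$. It is at least the last anchor that the master has collected, and at least the sum of the newest cuts of $f_1,\dots,f_m$ that it has collected.*

A candidate *belongs to round $\nu$* if it was computed with the anchor of round $\nu$ and arrives during that round. Evaluations are started only at candidates of the current round, which may come from any master.

**Algorithm 1: Supervisor process with an anchor (one phase of null steps)**

**Data:** round counter $\nu$; the pair $(z,\omega)$ with the largest value reported so far
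**Receives:** cuts; candidates $\bar x$ with optimal values $\bar v$, labeled with the anchor and newest cuts used
**Sends:** cuts and anchors to all masters; candidates to oracle processes

1. Initialize $(z,\omega)$ with the first reported pair. Set $\nu\leftarrow0$ and send $A_{z,\omega}$.
2. When a cut arrives, forward it to all masters.
3. When $(\bar x,\bar v)$ arrives:
   - If $\bar v>\omega$, set $(z,\omega)\leftarrow(\bar x,\bar v)$.
   - If $\bar x$ belongs to round $\nu$, release it for evaluation and apply the descent test.
   - If, in addition, all $m$ newest cuts in its model come from candidates of round $\nu$, then $\bar x$ *closes* the round. Set $\nu\leftarrow\nu+1$ and send $A_{z,\omega}$.

The functions need not be evaluated at a common point, and no round waits for a slow master. For example, suppose messages take no time, each function has its own process that starts work whenever it may, and evaluations take at most $\tau$. If one master completes each iteration within $\tau_0$, then a round lasts at most $2\tau+4\tau_0$.

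**Theorem 14.** *Let Assumption 13 hold, and let $D_\nu$ be the diameter of the candidates of round $\nu$. For every $\varepsilon>0$, at most $136L^2/(u\varepsilon)$ completed rounds have $2LD_\nu>\varepsilon$. In every other completed round, the closing candidate $\bar x$ and its model $\hat f$ satisfy*

$$f(\bar x)-\hat f(\bar x)\le\varepsilon,\qquad f(\bar x)+\tfrac u2\|\bar x-\hat x\|^2\le v^*+\varepsilon.$$

*Proof.* Let $(z^\nu,\omega^\nu)$ define the anchor of round $\nu$, and put $g_\nu:=2LD_\nu$. The closing model is at least a sum of cuts from candidates of that round. As in (5), this gives $f(\bar x)-\hat f(\bar x)\le g_\nu$. Its optimal value is at most $\omega^{\nu+1}\le v^*$, so

$$v^*\le f(\bar x)+\tfrac u2\|\bar x-\hat x\|^2\le\omega^{\nu+1}+g_\nu\le v^*+g_\nu.\tag{14}$$

This proves the second claim.

Every candidate $x$ of round $\nu$ has a model above the anchor. Its optimal value therefore lies between $\omega^\nu+\frac u2\|x-z^\nu\|^2$ and $\omega^{\nu+1}$. Hence

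$$\omega^{\nu+1}-\omega^\nu\ge\frac{uD_\nu^2}8=\frac{ug_\nu^2}{32L^2}.\tag{15}$$

Consider the rounds with $g_\nu\in(b,2b]$. By (14), the anchor value can grow by at most $2b$ after the first of them. By (15), there are at most $1+64L^2/(ub)$ such rounds.

All candidates lie within $L/u$ of $\hat x$, so such rounds exist only if $b<4L^2/u$. Their number is thus at most $68L^2/(ub)$. Summing over $b=\varepsilon,2\varepsilon,4\varepsilon,\dots$ proves the first claim. □

Put $\gamma:=\max_i\gamma_i$. A closing candidate with $\Delta\ge\varepsilon$ satisfies (D) as soon as $D_\nu<\min\{\min_i\delta_i\varepsilon,\bar R\}$ and $(2+\gamma)LD_\nu\le(1-\varrho)\varepsilon$. For fixed parameters, every phase therefore reaches a descent step or $\Delta<\varepsilon$ within $O(1/\varepsilon)$ rounds. This is the order of the synchronous bound, and it does not depend on the number of masters or on the schedule.

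## 7 Summary and future research

When several masters compress their bundles separately, a non-decreasing waiting-time bound $w$ guarantees convergence of the null steps exactly when $\sum_kw(k)^{-2}$ diverges. The condition disappears for finite sets of cuts and for a single master with boundedly many pending evaluations. A shared anchor also removes the need for fairness.

Our example uses two processes per function, and it relies on the choice of subgradients at kinks. We do not know whether the threshold is the same for one process per function, for differentiable functions, or for semi-algebraic ones. We have also not treated masters that retain a large fixed number of distinct cuts.

Theorem 14 bounds the number of rounds for any collection of masters, but does not show that additional masters reduce it. Whether the partially disaggregated masters proposed in [6] give such a gain remains open.

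## References

[1] P. Assouad. "Plongements lipschitziens dans $\mathbb R^n$". In: *Bulletin de la Société Mathématique de France* 111 (1983), pp. 429–448.

[2] H. H. Bauschke and D. Noll. "On cluster points of alternating projections". In: *Serdica Mathematical Journal* 39 (2013), pp. 355–364.

[3] G. Braun, J. Halbey, S. Pokutta, and Z. Woodstock. "Flexible block-iterative analysis for the Frank-Wolfe algorithm". arXiv:2409.06931.

[4] M. Díaz and B. Grimmer. "Optimal convergence rates for the proximal bundle method". In: *SIAM Journal on Optimization* 33 (2023). arXiv:2105.07874.

[5] G. Emiel and C. Sagastizábal. "Incremental-like bundle methods with application to energy planning". In: *Computational Optimization and Applications* 46 (2010), pp. 305–332.

[6] F. Fischer. "An asynchronous proximal bundle method". Preprint, Optimization Online, March 2022. Journal version in: *Mathematical Programming* 209 (2025), pp. 825–857.

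[7] F. Fischer and C. Helmberg. "A parallel bundle framework for asynchronous subspace optimization of nonsmooth convex functions". In: *SIAM Journal on Optimization* 24 (2014), pp. 795–822.

[8] J.-B. Hiriart-Urruty and C. Lemaréchal. *Convex Analysis and Minimization Algorithms II*. Springer, 1993.

[9] F. Iutzeler, J. Malick, and W. de Oliveira. "Asynchronous level bundle methods". In: *Mathematical Programming* 184 (2020), pp. 319–348.

[10] K. C. Kiwiel. "An aggregate subgradient method for nonsmooth convex minimization". In: *Mathematical Programming* 27 (1983), pp. 320–341.

[11] K. C. Kiwiel. "Efficiency of proximal bundle methods". In: *Journal of Optimization Theory and Applications* 104 (2000), pp. 589–603.

[12] E. Kopecká and A. Paszkiewicz. "Strange products of projections". arXiv:1508.05029.

[13] Z. Lin and Z. Zhang. "Proximal bundle methods: global linear convergence under piecewise smoothness and universal acceleration". arXiv:2609.11480.

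[14] P. Tseng and D. P. Bertsekas. "Relaxation methods for problems with strictly convex separable costs and linear constraints". In: *Mathematical Programming* 38 (1987), pp. 303–321.

[15] X. Wu, S. Magnússon, H. R. Feyzmahdavian, and M. Johansson. "Optimal convergence rates of totally asynchronous optimization". arXiv:2203.04611.

[16] Z. Zhu, Y.-P. Tian, and X. Wu. "Historical information accelerates decentralized optimization: a proximal bundle method". arXiv:2512.15189.
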